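# Non-Linear Smoothing for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes certificates for off-policy learning (OPL) rely on risk estimators that are linear in the deployed policy. This excludes clipping the importance weight $w$ and raising it to a power $\beta$. We determine which corrections $f(w)$ can be certified and how much each one overfits. First, the two-sided bound known for linear exponential smoothing extends to $f$, up to a constant, if and only if $\log f$ is Lipschitz in $\log w$. Second, for every $f$, we compute the worst generalization gap over all logging policies and priors, up to universal constants. For $w^\beta$ and $n$ samples, this gap is of order $n^{-\min(\beta,1-\beta)}$. Thus the square root is the only power that generalizes at the parametric rate without overlap, and stronger smoothing overfits more.

## 1. Introduction

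In OPL, a policy is learned from logged bandit data by minimizing an estimate of its risk. The usual estimate is inverse propensity scoring (IPS), with a correction that tames large importance weights. PAC-Bayes theory certifies the result by writing the policy as a posterior average of deterministic rules (London & Sandler, 2019; Sakhi et al., 2023).

Aouali et al. (2023) introduced two *exponential smoothing* corrections: IPS-$\alpha$, with weights $\pi/\pi_0^\alpha$, and IPS-$\beta$, with weights $(\pi/\pi_0)^\beta$. Their generalization bound covers only the first, because its proof needs linearity in $\pi$. Later work either linearizes the correction (Sakhi et al., 2024) or applies it before averaging over the posterior (Aouali et al., 2024). We ask what happens to the estimator that was left aside. *Does IPS-$\beta$ generalize, and which property of a correction decides this?*

Section 2 fixes the setting, and Section 3 defines the property that replaces linearity. Section 4 shows that this property is necessary and sufficient, and gives the worst-case gap of every correction. Section 5 interprets the results and sketches the main proof. Appendix A reviews earlier work, and Appendices B and C contain complete proofs.

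## 2. Background

A context $x\sim\nu$ is observed, an action $a\in[K]$ with $K\ge2$ is drawn from a known logging policy $\pi_0(\cdot|x)$, and a random cost $c\in[-1,0]$ with mean $c(x,a)$ is received. The data are $n$ i.i.d. copies $z_i=(x_i,a_i,c_i)$ of $z=(x,a,c)$. The risk of a policy is $R(\pi)=\mathbb E_{x\sim\nu,a\sim\pi(\cdot|x)}[c(x,a)]$, and its importance weight is $w=\pi(a|x)/\pi_0(a|x)$. We assume no lower bound on $\pi_0$. We always have
$$\mathbb E[w]\le1,\qquad \mathbb E[1/\pi_0(a|x)]\le K.\tag{1}$$

Let $\mathcal H$ be a space of maps from contexts to actions, with a fixed prior $P$. A posterior $Q$ on $\mathcal H$ induces the policy $\pi_Q(a|x)=Q\{h:h(x)=a\}$. We write $\mathrm{KL}(Q)=D_{\rm KL}(Q\|P)$. As usual, the map $(h,x)\mapsto h(x)$, the corrections and the suprema over posteriors are assumed measurable.

Let $\hat R_n^\alpha$ be the IPS-$\alpha$ estimator and $R^\alpha$ its mean. Aouali et al. (2023, Proposition 5.1) proved that for fixed $\lambda>0$, with probability at least $1-\delta$, every $Q$ satisfies
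$$|R^\alpha(\pi_Q)-\hat R^\alpha_n(\pi_Q)|\le\frac{\mathrm{KL}(Q)+\log\frac2\delta}{\lambda n}+\frac\lambda2\left(\frac1n\sum_{i=1}^n\frac{c_i^2\,\pi_Q(a_i|x_i)}{\pi_0(a_i|x_i)^{2\alpha}}+\mathbb E\frac{c^2\,\pi_Q(a|x)}{\pi_0(a|x)^{2\alpha}}\right).\tag{2}$$

## 3. Corrections with Bounded Elasticity

A *correction* is a family of functions $g_z:[0,1]\to[0,\infty)$ with $g_z(0)=0$. It defines corrected weights $\hat w_\pi(z)=g_z(\pi(a|x))$, an estimator, and the mean of that estimator:
$$\hat R^g_n(\pi)=\frac1n\sum_{i=1}^nc_i\hat w_\pi(z_i),\qquad R^g(\pi)=\mathbb E[c\,\hat w_\pi(z)].$$
When $\hat w_\pi=f(w)$ for a function $f$, we write $\hat R_n^f$ and $R^f$.

The variance terms in (2) average the squared corrected cost *divided by the target propensity*. In this form they make sense for every correction. With $0/0=0$, let
$$\hat V^g_n(\pi)=\frac1n\sum_{i=1}^n\frac{c_i^2\,\hat w_\pi(z_i)^2}{\pi(a_i|x_i)},\qquad V^g(\pi)=\mathbb E\,\frac{c^2\,\hat w_\pi(z)^2}{\pi(a|x)}.$$

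We say that a function $g\ge0$ has *elasticity at most $k$* if
$$g(q)\le g(p)\max(p/q,\,q/p)^k\quad\text{for all }p,q>0\text{ in its domain}.\tag{3}$$
Unless $g\equiv0$, this means that $\log g$ is $k$-Lipschitz in $\log p$. An important special case of $k=1$ is
$$g(p)\text{ is non-decreasing and }g(p)/p\text{ is non-increasing}.\tag{4}$$

Every concave non-decreasing correction satisfies (4). This includes the linear corrections, IPS-$\beta$ for $\beta\in(0,1]$, clipping $\min(w,M)$ (Swaminathan & Joachims, 2015), the harmonic correction (Metelli et al., 2021) and logarithmic smoothing (Sakhi et al., 2024). The shrinkage $Mw/(M+w^2)$ of Su et al. (2020) is not monotone, but it satisfies (3) with $k=1$.

## 4. PAC-Bayes Analysis for Non-Linear Corrections

### 4.1 Main Result

**Theorem 4.1.** *For every integer $k\ge1$ there is a constant $C_k$ with the following property. Suppose each $g_z$ has elasticity at most $k$, and fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $Q$ for which the right side is finite satisfies*
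$$|R^g(\pi_Q)-\hat R^g_n(\pi_Q)|\le\frac{2\left(\mathrm{KL}(Q)+\log\frac2\delta\right)}{\lambda n}+C_k\lambda\left(\hat V^g_n(\pi_Q)+V^g(\pi_Q)\right).\tag{5}$$
*If each $g_z$ satisfies (4), then $C_k$ can be replaced by $405$.*

So (2) holds for non-linear corrections with only its constants changed. There is no additional logarithmic factor, and the weights may be unbounded. The assumption cannot be weakened.

**Proposition 4.2.** *Let $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. Suppose (5) holds for $\hat w_\pi=f(w)$, with a constant $C$ in place of $C_k$, for all bandit problems, priors, $n$, $\lambda$ and $\delta$. Then $f$ has elasticity at most $6\sqrt C$.*

Conditioning on the contexts, as Aouali et al. (2023) do, gives a computable certificate for the true risk.

**Corollary 4.3.** *In the setting of Theorem 4.1, suppose $n\ge8$ and $g_z$ does not depend on $c$. With probability at least $1-\delta$, every $Q$ satisfies*
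$$|R(\pi_Q)-\hat R^g_n(\pi_Q)|\le\sqrt{\frac{\mathrm{KL}(Q)+\log\frac{4\sqrt n}\delta}{2n}}+B_n(\pi_Q)+\frac{2\left(\mathrm{KL}(Q)+\log\frac4\delta\right)}{\lambda n}+C_k\lambda\bar V_n(\pi_Q),$$
*where $\pi_0\hat w_\pi$ is read as $0$ when $\pi_0=0$, and*
$$B_n(\pi)=\frac1n\sum_{i=1}^n\sum_{a=1}^K\big|\pi(a|x_i)-\pi_0(a|x_i)\hat w_\pi(x_i,a)\big|,$$
$$\bar V_n(\pi)=\hat V_n^g(\pi)+\frac1n\sum_{i=1}^n\mathbb E_{a\sim\pi_0(\cdot|x_i)}\frac{\hat w_\pi(x_i,a)^2}{\pi(a|x_i)}.$$

For IPS-$\beta$ we have $\hat w_\pi^2/\pi=\pi^{2\beta-1}/\pi_0^{2\beta}$. This is the counterpart for IPS-$\beta$ of their main theorem.

### 4.2 The Worst-Case Gap of Every Correction

Now let $f:[0,\infty)\to\mathbb R$ be any measurable function with $f(0)=0$. Given $n$, $K$ and a budget $\kappa\ge1$, define
$$\Delta_f=\sup\ \mathbb E\big|R^f(\pi_{\hat Q})-\hat R^f_n(\pi_{\hat Q})\big|.$$
The supremum is over all problems with $K$ actions, all logging policies, all $(\mathcal H,P)$, and all data-dependent posteriors $\hat Q$ with $\mathbb E\,\mathrm{KL}(\hat Q)\le\kappa$. Thus $\Delta_f$ measures overfitting and excludes the bias $R^f-R$.

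**Theorem 4.4.** *Let $\varepsilon=\sqrt{K\kappa/n}$, and define*
$$D(v,w)=1+\frac wK+\frac{\sqrt w-\sqrt v+\sqrt{w\log(1+\varepsilon^2w)}}{\varepsilon},\qquad\Omega_f=\sup_{0\le v<w}\frac{|f(w)-f(v)|}{D(v,w)}.$$
*There is a universal constant $C$ such that, for all $f$, $n$, $K$ and $\kappa\ge1$,*
$$\Omega_f/16\le\Delta_f\le C\,\Omega_f.$$

**Corollary 4.5.** *Suppose $K\kappa\le n$.*

1. *For IPS-$\beta$,*
$$\Delta_f\asymp\begin{cases}\left(\dfrac{K\kappa}n\right)^{\beta},&0<\beta\le\frac12,\\[3mm]K^\beta\left(\dfrac{\kappa}{n\log K}\right)^{1-\beta},&\frac12<\beta\le1.\end{cases}$$
*The constants are universal in the first case and depend only on $\beta$ in the second.*
2. *For $f(w)=\min(w,M)$ and $f(w)=M\log(1+w/M)$, with $1\le M\le n/(K\kappa)$, we have $\Delta_f\asymp\sqrt{MK\kappa/n}$.*
3. *For fixed $K$ and $\kappa$, we have $\Delta_f=O(n^{-1/2})$ if and only if $f$ is a Lipschitz function of $\sqrt w$.*

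## 5. Discussion

### 5.1 Interpretation and Comparison to Related Work

For a fixed policy and $\beta\le1/2$, (1) gives $\mathbb E[w^{2\beta}]\le1$. Hence IPS-$\beta$ is within $O(n^{-1/2})$ of its mean for all these exponents. Corollary 4.5 shows that, once the policy is learned, only $\beta=1/2$ keeps this rate.

The two regimes have different causes. Above $1/2$, a posterior exploits a few logged actions with huge weights. Below $1/2$, it moves many tiny weights, which costs little divergence and is amplified by $w^\beta$. At $\beta=1/2$, the variance term is at most $K+\frac1n\sum_ic_i^2/\pi_0(a_i|x_i)$ for every posterior. The KL penalty alone then controls overfitting, and the penalized objective is convex in $Q$.

The standard way to handle a non-linear function of a posterior average is Lipschitz contraction (Meir & Zhang, 2003; Kakade et al., 2008). It does not apply to IPS-$\beta$ with $\beta<1$, whose slope at zero is infinite. For clipping, it uses the slope $1/\pi_0$ and leads to the variance term $\mathbb E_x\sum_a1/\pi_0(a|x)$. For a fully supported logging policy this is at least $K^2$, and it can be infinite. Theorem 4.1 gives $V^g\le KM$ for every logging policy, and Corollary 4.5 shows that this order is attained.

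### 5.2 Technical Challenges

The PAC-Bayes change of measure controls quantities that are linear in $Q$. A non-linear function of $p=\pi_Q(a|x)$ can be approached through $t$ independent draws from $Q$, and $t\approx1/p$ draws are needed to detect the action. This creates two difficulties.

First, the right $t$ varies across observations and depends on $Q$, hence on the data. Second, treating each dyadic $t$ separately pays $\mathrm{KL}(Q)$ once per scale, and the number of scales is unbounded. A single logarithmic loss would obscure the critical case $\beta=1/2$.

### 5.3 Sketch of Proof for Theorem 4.1

After symmetrization, each observation contributes $\sigma_ig_i(p_i)$ for a random sign $\sigma_i$. We dominate this term by $\sum_t\sigma_{it}G_{it}(p_i)$, with a fresh sign for each dyadic $t$. Here $G_{it}$ is a bump located at $p\approx1/t$, and it has an unbiased estimate from $t$ posterior draws. Each sign now belongs to a fixed scale, which resolves the first difficulty.

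We then process the scales in increasing order. At scale $t$, we tilt a prior on $t$ draws using the signs of that scale. Two independent copies of the tilted law form the prior on $2t$ draws. The divergences per draw telescope, so $\mathrm{KL}(Q)$ is paid once. Since the bumps are localized, their variance costs sum to $O(g_i(p_i)^2/p_i)$.

## 6. Conclusion

Bounded elasticity is exactly what a weight correction needs in order to inherit the bound (2). For any correction, the worst-case gap is given by an explicit two-point modulus, which singles out the square root.

The results are theoretical and have two limitations. Our constants are much larger than those in (2), so linear corrections still give better numerical certificates. We also do not claim that non-linear corrections have smaller regret than the best linear ones. We leave open whether the constants of (2) remain valid under (4).

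## Organization of the Supplementary Material

Appendix A reviews earlier work. Appendix B proves Theorem 4.1 and Corollary 4.3. Appendix C proves Proposition 4.2, Theorem 4.4 and Corollary 4.5.

## A. Related Work

**Off-policy learning.** PAC-Bayes bounds are known for clipped propensities (London & Sandler, 2019; Sakhi et al., 2023), IPS-$\alpha$ (Aouali et al., 2023), implicit exploration (Gabbianelli et al., 2024) and linearized logarithmic smoothing (Sakhi et al., 2024). All of these estimators are linear in the policy. Aouali et al. (2024) allow general corrections, but they control the posterior average $\mathbb E_{\theta\sim Q}\hat R_n^g(\pi_\theta)$. For non-linear $g$, this differs from the estimate $\hat R_n^g(\pi_Q)$ of the aggregated policy. Aouali (2026) gives a recent account of the area.

**Techniques.** Linearizing with several posterior draws is classical (Schapire et al., 1998; Germain et al., 2006), and it underlies PAC$^m$-Bayes (Morningstar et al., 2022). Lemma B.1 adds that all dyadic numbers of draws can share one KL term. Replacing one sign by several is the idea of the vector contraction inequality of Maurer (2016), which extends that of Ledoux & Talagrand (1991). We prove the exponential version that we need. Symmetrization with a negative quadratic term follows Liang et al. (2015). The use of a two-point modulus to describe a rate is in the spirit of Donoho & Liu (1991).

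## B. Proofs for the Generalization Bound

Throughout, the $\sigma$'s are independent uniform signs and $t$ ranges over $1,2,4,\dots$. We write $Q^t\phi$ for the mean of $\phi$ under $t$ independent draws from $Q$.

### B.1 One Divergence for All Scales

**Lemma B.1.** *For bounded measurable functions $\phi_{it}:\mathcal H^t\to\mathbb R$, with $i\le n$ and $t\le2^J$,*
$$\mathbb E\sup_Q\exp\Big\{\sum_{i,t}\Big(\sigma_{it}Q^t\phi_{it}-\frac t2Q^t\phi_{it}^2\Big)-\mathrm{KL}(Q)\Big\}\le1.$$

*Proof.* Let $L_t=\sum_i(t\sigma_{it}\phi_{it}-t^2\phi_{it}^2/2)$. Since $\cosh u\le e^{u^2/2}$, we have $\mathbb Ee^{L_t}\le1$ at each point of $\mathcal H^t$. Starting from $P_1=P$, define
$$Z_t=\int e^{L_t}\,dP_t,\qquad dP'_t=e^{L_t}\,dP_t/Z_t,\qquad P_{2t}=P'_t\otimes P'_t.$$
For $Q$ with $\mathrm{KL}(Q)<\infty$, let $d_t=D_{\rm KL}(Q^t\|P_t)/t$. Then $d_1=\mathrm{KL}(Q)$ and
$$d_{2t}=\frac1tD_{\rm KL}(Q^t\|P'_t)=d_t-\frac1tQ^tL_t+\frac1t\log Z_t.$$
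Summing over $t$ and using $d_{2^{J+1}}\ge0$ gives
$$\sum_t\frac1tQ^tL_t-\mathrm{KL}(Q)\le\sum_t\frac1t\log Z_t.$$
The left side is the exponent in the lemma, and the right side does not depend on $Q$.

The measure $P_t$ depends only on the signs of scales below $t$. Given those signs, $Z_t$ has mean at most $1$, and so does $Z_t^{1/t}$ by Jensen's inequality. Hence $\mathbb E\prod_tZ_t^{1/t}\le1$. ∎

### B.2 Binomial Bumps

**Lemma B.2.** *Let $g:[0,1]\to[0,\infty)$ have $g(0)=0$ and elasticity at most $k$. There are numbers $\gamma_t\ge0$ and functions $\psi_t:\{0,\dots,t\}\to[0,1]$ such that the functions $G_t(p)=\gamma_t\,\mathbb E\,\psi_t(\mathrm{Bin}(t,p))$ vanish at $0$ and satisfy:*

*(a) If $g(q)<g(p)$, then some $t$ has $G_t(p)\ge g(p)$ and $G_t(q)/G_t(p)\le g(q)/g(p)$.*

*(b) For all $p$, $\ \sum_t\frac t2\gamma_tG_t(p)\le C_k\,g(p)^2/p$.*

*Under (4), the constant can be taken to be $405$.*

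*Proof under (4).* Set $\gamma_1=0$. For $t\ge2$, let $\psi_t(N)=\mathbb I\{N=2\}$, $p_t=1/(2t-1)$ and $\gamma_t=15g(p_t)$. Then $G_t=\gamma_tb_t$, where for any integer $j\ge2$
$$b_j(p)=\tbinom j2p^2(1-p)^{j-2}.$$

The intervals $(p_t,1/(t-1)]$ partition $(0,1]$. On $(0,1/(t-1)]$, the function $b_t(p)/p$ is non-decreasing, and hence so is $G_t/g$ (unless $g\equiv0$, which is trivial). Also $b_t(p_t)\ge e^{-1/2}/9>1/15$, so $G_t(p_t)\ge g(p_t)$. If $g(q)<g(p)$, then $q<p$, and the interval containing $p$ provides the $t$ in (a).

For (b), use $g(p_t)\le g(p)\max(1,p_t/p)$. It suffices to bound
$$S=\sum_{t\ge2}\frac{tp}2\max(1,p_t/p)^2\,b_t(p).$$
A term with $p_t>p$ is at most $\frac{tp}2p_t^2\binom t2\le tp/16$, and it has $tp<2/3$. These terms sum to at most $1/12$.

For the other terms, note that $b_j(p)\ge b_t(p)\binom j2/\binom t2$ for $2\le j\le t$, and that
$$\sum_{t/2<j\le t}\tbinom j2=\tbinom{t+1}3-\tbinom{t/2+1}3\ge\tfrac78\tbinom{t+1}3\ge\tfrac{7t}{24}\tbinom t2.$$
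Thus $\frac t2b_t(p)\le\frac{12}7\sum_{t/2<j\le t}b_j(p)$. Since $\sum_{j\ge2}b_j(p)=1/p$, these terms sum to at most $12/7$. Finally, $15^2S\le225\,(1/12+12/7)<405$.

*Proof in general.* Let $r=2k$, and set $\gamma_t=0$ for $t<r$. For $t\ge r$, let
$$\psi_t(N)=\Pr(\mathrm{Bin}(N,1/4)=r),\qquad\gamma_t=\Gamma g(1/t),\qquad\Gamma=4^re^{12k}(24k)^k.$$
Then $G_t=\gamma_tb_t$, now with $b_t(p)=\binom tr(p/4)^r(1-p/4)^{t-r}$. Writing $y=tp/4$, we have
$$(y/r)^re^{-2y}\le b_t(p)\le y^re^{r-y},\qquad\frac{d\log b_t}{d\log p}=\frac{r-y}{1-p/4}.$$

For (a), if $q<p$, choose $t$ with $y\in(k/2,k]$. The logarithmic derivative is then at least $k$ on $(0,p]$. If $q>p$, choose $t$ with $y\in[3k,6k)$. It is then at most $-k$ on $[p,1]$. In both cases $t\ge r$, and for $q>0$
$$G_t(q)/G_t(p)\le\min(p/q,\,q/p)^k\le g(q)/g(p).$$
For $q=0$ both ratios vanish. Moreover, $b_t(p)\ge4^{-r}e^{-12k}$ and $g(1/t)\ge(24k)^{-k}g(p)$, so $G_t(p)\ge g(p)$.

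For (b), condition (3) gives
$$\frac t2\gamma_tG_t(p)\le\frac{g(p)^2}p\cdot2\Gamma^2\max\Big(4y,\frac1{4y}\Big)^ry^{r+1}e^{r-y}.$$
The second factor is $O_k(y)$ near zero and decays exponentially at infinity. As $y$ runs through a geometric sequence of ratio $2$, its sum is bounded by a constant depending only on $k$. ∎

### B.3 The Symmetrized Inequality

**Lemma B.3.** *Fix pairs $(x_i,a_i)$ and functions $g_i$ as in Lemma B.2, and write $p_i=\pi_Q(a_i|x_i)$. Then*
$$\mathbb E\sup_Q\exp\Big\{\sum_{i=1}^n\Big(\sigma_ig_i(p_i)-C_k\frac{g_i(p_i)^2}{p_i}\Big)-\mathrm{KL}(Q)\Big\}\le1.$$

*Proof.* There are finitely many sign vectors, so it suffices to treat a finite set of posteriors with finite divergence. Property (a) is then needed only for finitely many pairs, including those of the form $(p,0)$. Choose $J$ so that all the required scales are at most $2^J$.

Fix $i$ and drop it from the notation. We claim that for every real function $A$ of the posterior,
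$$\mathbb E\max_Qe^{A(Q)+\sigma g(\pi_Q(a|x))}\le\mathbb E\max_Qe^{A(Q)+\sum_{t\le2^J}\sigma_tG_t(\pi_Q(a|x))}.\tag{6}$$

Let $Q_+$ and $Q_-$ attain the left maximum for $\sigma=1$ and $\sigma=-1$, and let $p$ and $q$ be their propensities. Adding the two optimality inequalities gives $g(q)\le g(p)$. If equality holds, then $A(Q_+)=A(Q_-)$, and we take $Q_-=Q_+$.

If $g(p)=0$, the left side is at most $\max_Qe^{A(Q)}$, and (6) follows from Jensen's inequality. Otherwise, apply (a) to $(p,q)$, or to $(p,0)$ when $Q_-=Q_+$. This gives a scale $t$ with
$$G_t(p)\ge g(p),\qquad G_t(p)-G_t(q)\ge g(p)-g(q).$$
Let $u_+=A(Q_+)+g(p)$ and $u_-=A(Q_-)-g(q)$. Define $u'_+$ and $u'_-$ in the same way with $G_t$ in place of $g$. Then $u'_+\ge u_+$ and $u'_++u'_-\ge u_++u_-$. Also $u_+\ge A(Q_-)+g(q)\ge u_-$. By convexity,
$$e^{u'_+}+e^{u'_-}-e^{u_+}-e^{u_-}\ge e^{u_+}(u'_+-u_+)+e^{u_-}(u'_--u_-)\ge0.$$
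Removing all signs other than $\sigma_t$ by Jensen's inequality shows that the right side of (6) is at least $(e^{u'_+}+e^{u'_-})/2$. The left side equals $(e^{u_+}+e^{u_-})/2$, which proves (6).

Apply (6) for $i=1,\dots,n$ in turn, conditionally on all other signs. This replaces each $\sigma_ig_i(p_i)$ by $\sum_t\sigma_{it}G_{it}(p_i)$. Now let
$$\phi_{it}(h_1,\dots,h_t)=\gamma_{it}\,\psi_{it}\big(\#\{j:h_j(x_i)=a_i\}\big).$$
Then $Q^t\phi_{it}=G_{it}(p_i)$ and $Q^t\phi_{it}^2\le\gamma_{it}G_{it}(p_i)$. By (b), $\sum_t\frac t2Q^t\phi_{it}^2\le C_kg_i(p_i)^2/p_i$. Lemma B.1 concludes the proof. ∎

### B.4 Proof of Theorem 4.1

The argument uses only the independence of the $z_i$. Let
$$X_Q(z)=\lambda|c|\hat w_{\pi_Q}(z),\qquad Y_Q(z)=C_kX_Q(z)^2/\pi_Q(a|x).$$
If $Y_Q$ is integrable, so is $X_Q$. Over such posteriors, define
$$\Phi_\pm=\sup_Q\Big\{\pm\sum_i\big(X_Q(z_i)-\mathbb EX_Q(z_i)\big)-\sum_i\big(Y_Q(z_i)+\mathbb EY_Q(z_i)\big)-2\,\mathrm{KL}(Q)\Big\}.$$
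Let $(z'_i)$ be an independent copy of the data. Jensen's inequality and the exchangeability of $z_i$ and $z'_i$ give
$$\mathbb Ee^{\Phi_\pm/2}\le\mathbb E\sup_Q\exp\frac12\Big\{\sum_i\sigma_i\big(X_Q(z_i)-X_Q(z'_i)\big)-\sum_i\big(Y_Q(z_i)+Y_Q(z'_i)\big)-2\,\mathrm{KL}(Q)\Big\}.$$
Split the braces into one part for each sample, each carrying one copy of $\mathrm{KL}(Q)$. By Cauchy–Schwarz and Lemma B.3 with $g_i=\lambda|c_i|g_{z_i}$, the right side is at most $1$. Hence $\Phi=\max(\Phi_+,\Phi_-)$ satisfies
$$\mathbb Ee^{\Phi/2}\le2,\qquad\text{and therefore}\qquad\mathbb E\Phi\le2\log2.\tag{7}$$
By Markov's inequality, $\Phi\le2\log(2/\delta)$ with probability at least $1-\delta$. Dividing by $\lambda n$ gives (5). ∎

### B.5 Proof of Corollary 4.3

We use the PAC-Bayes inequality of Maurer (2004), combined with Pinsker's inequality. For $n\ge8$ i.i.d. observations and a loss with values in an interval of length one, it states the following. With probability at least $1-\delta/2$, the empirical and true risks of every $Q$ differ by at most $\sqrt{(\mathrm{KL}(Q)+\log(4\sqrt n/\delta))/(2n)}$.

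Applied to the loss $c(x,h(x))$, this bounds the distance from $R(\pi_Q)$ to $\frac1n\sum_{i,a}\pi_Q(a|x_i)c(x_i,a)$. The latter is within $B_n(\pi_Q)$ of the mean of $\hat R_n^g(\pi_Q)$ given the contexts. To bound the deviation from that mean, apply Section B.4 conditionally on the contexts, with confidence $\delta/2$, and use $c^2\le1$. A union bound finishes the proof. ∎

## C. Proofs for the Worst-Case Gap

Write $s=\kappa/n$, so that $\varepsilon^2=Ks$, and let
$$\Lambda(w)=\varepsilon^{-1}\sqrt{w\log(1+\varepsilon^2w)}\le w,\qquad U(w)=1+w/K+\Lambda(w).$$
Then $D(v,w)=U(w)+(\sqrt w-\sqrt v)/\varepsilon$. We denote the Bernoulli divergence by $\mathrm{kl}$ and use $\mathrm{kl}(q\|p)\le(p-q)^2/(p(1-p))$.

### C.1 A Family of Problems

Fix $0\le v<w$ and $\rho\in(0,1)$ such that $\eta=\rho/(K-1)$ satisfies $\eta w<1$. Contexts are uniform on $m$ points. Each action $a<K$ is logged with probability $\eta$ and has cost $-1$. Action $K$ has cost $0$.

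Under the prior, the actions $h(x)$ are independent across contexts. Each $a<K$ has prior probability $q_0=\min(\eta w,1/K)$.

For $u\in\{v,w\}$, define a posterior $\hat Q_u$ as follows. If two logged contexts coincide, let $\hat Q_u=P$. Otherwise, at each $x_i$ with $a_i<K$, change the probability of $a_i$ to $\eta u$ and rescale the other probabilities proportionally.

Let $N=\#\{i:a_i<K\}$. It has law $\mathrm{Bin}(n,\rho)$ and is independent of the contexts. With probability at least $1-n^2/m$ the contexts are distinct, and then
$$\mathrm{KL}(\hat Q_u)=N\,\mathrm{kl}(\eta u\|q_0),\qquad\hat R^f_n(\pi_{\hat Q_u})=-f(u)\,N/n.\tag{8}$$
At most $n$ contexts are modified. Hence $R^f(\pi_{\hat Q_u})$ and $V^f(\pi_{\hat Q_u})$ differ from their values at $\pi_P$ by $O(n/m)$.

### C.2 Proof of Proposition 4.2

Take $0<v<w$, and take $\rho$ small enough that $q_0=\eta w$. Let $m=n^3$ and $n\to\infty$, with $\lambda$ fixed and $\delta=1/2$. For $\hat Q_v$, the following limits hold in probability:

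- the left side of (5) tends to $\rho|f(w)-f(v)|$;
- $\mathrm{KL}(\hat Q_v)/n$ tends to $\rho\,\mathrm{kl}(\eta v\|\eta w)\le2\rho\eta(w-v)^2/w$;
- the two variance terms tend to $\rho f(v)^2/(\eta v)$ and $\rho f(w)^2/(\eta w)$.

With $F=\max(f(v),f(w))$, inequality (5) therefore implies
$$|f(w)-f(v)|\le\inf_{\lambda>0}\Big\{\frac{4\eta(w-v)^2}{\lambda w}+\frac{2C\lambda F^2}{\eta v}\Big\}\le6\sqrt C\,F\,\frac{w-v}{\sqrt{vw}}.$$
When $w/v=e^\xi$, this says that $\min(f(v),f(w))\ge\big(1-12\sqrt C\sinh(\xi/2)\big)F$. Apply this along a geometric grid between any two positive points, and let the mesh tend to zero. We obtain (3) with $k=6\sqrt C$. ∎

### C.3 Lower Bound in Theorem 4.4

Use Section C.1 with $\rho=1/(8D(v,w))$. Then $\eta\le2\rho/K$, and $p:=\eta w\le1/4$. We check that $\rho\,\mathrm{kl}(\eta u\|q_0)\le s$ for $u\in\{v,w\}$, so that both posteriors meet the budget.

*Case $q_0=p$.* The divergence is zero for $u=w$. For $u=v$, let $d=\sqrt w-\sqrt v$. Since $(w-v)^2\le4wd^2$ and $\rho d\le\varepsilon/8$,
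$$\rho\,\mathrm{kl}(\eta v\|p)\le6\rho\eta d^2\le12\rho^2d^2/K\le s.$$

*Case $q_0=1/K<p$.* For $q_0\le q\le p$ we have $\mathrm{kl}(q\|q_0)\le p\log(Kp)$. For $q\le q_0$ we have $\mathrm{kl}(q\|q_0)\le-\log(1-q_0)\le2p$. Setting $\zeta=2\rho w\ge Kp>1$, we get
$$\rho\,\mathrm{kl}(\eta u\|q_0)\le\frac{2\rho^2w}K(2+\log\zeta).$$
Let $W=\varepsilon^2w$ and $\ell=\log(1+W)$. From $\rho\le1/(8\Lambda(w))$ we get $\rho^2w\le\varepsilon^2/(64\ell)$. It follows that $16\zeta^2\le W/\ell\le1+W$, and so $\ell\ge2+\log\zeta$. The display is therefore at most $\varepsilon^2/(32K)\le s$.

By (8), as $m\to\infty$, the expected signed gaps of $\hat Q_v$ and $\hat Q_w$ differ by $\rho|f(w)-f(v)|+o(1)$. One of the two expected absolute gaps is at least half of this. Thus $\Delta_f\ge|f(w)-f(v)|/(16D(v,w))$ for every pair $v<w$. ∎

### C.4 Upper Bound in Theorem 4.4

The cases $\Omega_f\in\{0,\infty\}$ are trivial, so by scaling we assume $\Omega_f=1$. Define
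$$F(w)=\inf_{v\ge0}\big\{f(v)+U(v)+|\sqrt w-\sqrt v|/\varepsilon\big\}.$$
For all $v$ and $w$ we have $|f(w)-f(v)|\le U(v)+U(w)+|\sqrt w-\sqrt v|/\varepsilon$. Hence $|F-f|\le U$. The function $F_0=F-F(0)$ is $1/\varepsilon$-Lipschitz in $\sqrt w$, and $|f-F_0|\le2U$. We show that $F_0$ and $f-F_0$ each have expected gap $O(1)$.

*The Lipschitz part.* Write $F_0=f_1-f_2$ with $f_2(w)=3\sqrt w/\varepsilon$. As functions of $\sqrt w$, both $f_j$ vanish at zero and have slope in $[2/\varepsilon,4/\varepsilon]$ almost everywhere. Thus $0\le wf_j'(w)/f_j(w)\le1$ almost everywhere, and both satisfy (4).

Moreover, $f_j(w)^2/\pi\le16/(\varepsilon^2\pi_0)$. By (1), each variance term has expectation at most $16/s$, whatever the posterior. Applying (7) with $\lambda=s$ bounds the expected gap of $f_j$ by
$$\frac{2(\kappa+\log2)}{\kappa}+405\cdot32=O(1).$$

*The remainder.* Let $w_i$ be the importance weights of $\pi_{\hat Q}$. It suffices to bound the population mean of $U(w)$ and the expectation of $\frac1n\sum_iU(w_i)$. The former is at most $3$ by (1). In the latter, $w_i/K\le1/(K\pi_0(a_i|x_i))$ has mean at most $1$, so only $\Lambda$ remains.

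For $W,y>0$, we claim that
$$y_0:=\sqrt{W\log(1+W)}\le y+2W\,\frac{\log(1+y)}y.\tag{9}$$
This is clear if $y\ge y_0$. Otherwise, note that $y_0\ge W/\sqrt{1+W}\ge\sqrt{1+W}-1$. Since $\log(1+y)/y$ is decreasing, the last term of (9) is at least $2W\log(1+y_0)/y_0\ge W\log(1+W)/y_0=y_0$.

Take $W=\varepsilon^2w$ and $y=s/\pi_0$ in (9), and divide by $\varepsilon^2$. This gives
$$\Lambda(w)\le\frac1{K\pi_0}+\frac{2\pi}s\log\Big(1+\frac s{\pi_0}\Big).$$
The last term is linear in $\pi$, and we bound it as Sakhi et al. (2024) do. For each $h$,
$$\mathbb E\prod_{i=1}^n\Big(1+\frac{s\,\mathbb I\{h(x_i)=a_i\}}{\pi_0(a_i|x_i)}\Big)\le(1+s)^n\le e^\kappa.$$
The change of measure $Q\phi\le\mathrm{KL}(Q)+\log Pe^\phi$ and Jensen's inequality then yield
$$\mathbb E\sum_{i=1}^n\pi_{\hat Q}(a_i|x_i)\log\Big(1+\frac s{\pi_0(a_i|x_i)}\Big)\le2\kappa.$$
Therefore $\mathbb E\frac1n\sum_i\Lambda(w_i)\le5$. ∎

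### C.5 Proof of Corollary 4.5

We evaluate $\Omega_f$. Here $\varepsilon\le1$, and we write $d=\sqrt w-\sqrt v$.

*Part 1, $\beta\le1/2$.* We have $w^\beta-v^\beta\le d^{2\beta}\le\varepsilon^{2\beta}(1+d/\varepsilon)$, so $\Omega_f\le\varepsilon^{2\beta}$. Conversely, $D(0,\varepsilon^2)\le4$ gives $\Omega_f\ge\varepsilon^{2\beta}/4$.

*Part 1, $\beta>1/2$.* Let $w_*=K\log K/s$, so that the claimed rate is $Kw_*^{\beta-1}$. The lower bound follows from $D(0,w_*)=O(w_*/K)$. For the upper bound, we bound $(w^\beta-v^\beta)/D(v,w)$ on three ranges.

- If $w\ge w_*$, then $D\ge w/K$, and the ratio is at most $Kw_*^{\beta-1}$.
- If $1/s\le w\le w_*$, then $D\ge\sqrt{w\log K}/\varepsilon$. The ratio is at most $\varepsilon w_*^{\beta-1/2}/\sqrt{\log K}=Kw_*^{\beta-1}$.
- If $w\le1/s$, use $w^\beta-v^\beta\le2w^{\beta-1/2}d$ and $D\ge d/\varepsilon$. The ratio is at most $2\sqrt K\,s^{1-\beta}=O_\beta(Kw_*^{\beta-1})$.

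*Part 3.* If $f$ is $L$-Lipschitz in $\sqrt w$, then $\Omega_f\le L\varepsilon$. Conversely, $\varepsilon D(v,w)\to d$ as $\varepsilon\to0$ for each fixed pair. So $\Omega_f=O(\varepsilon)$ implies that $f$ is Lipschitz in $\sqrt w$.

*Part 2.* Both functions are $2\sqrt M$-Lipschitz in $\sqrt w$, which gives the upper bound. The lower bound follows from $f(M)\ge M\log2$ and $D(0,M)\le4\sqrt M/\varepsilon$. ∎
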